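# The Worst-Case Value of Adaptivity in Data-Driven Multi-model Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

A multi-model Markov decision process (MMDP) asks for one policy that performs well on a weighted family of $M$ models. Optimizing over Markov policies is NP-hard, optimizing over history-dependent policies is PSPACE-hard, and the two optimal values can be far apart. We determine how far apart they can be when the weights are a posterior distribution. We assume that the true model is drawn from a known prior, that total rewards lie in $[0,1]$, and that independently sampled transitions supply $n$ episodes' worth of data wherever the models disagree. We give a randomized algorithm, polynomial-time in real arithmetic, that returns a Markov policy. Its expected shortfall from the best history-dependent policy for the same data is at most
$$\min\{n^{-1/2},\,M^{1/3}n^{-2/3}\}$$
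up to factors polylogarithmic in $M$ and $n$, for every horizon and state space. Up to such factors, no Markov policy does better in the worst case. The lower bound uses unobserved rewards that depend on the model. When the models share their rewards, the worst-case rate is $1/n$ up to a factor $\log M$.

*Key words:* Markov decision processes; parameter ambiguity; Bayesian offline reinforcement learning; adaptivity gap; approximation algorithms

## 1. Introduction

A decision maker (DM) who has several plausible models of a controlled system may weight them and maximize the weighted expected reward. Steimle, Kaufman, and Denton (2021) developed this approach as the MMDP. In their *non-adaptive* problem, an action depends only on the current state and epoch. In their *adaptive* problem, it may depend on the whole history, which carries evidence about the model.

They showed that both problems are intractable and that the restriction to Markov policies can forfeit half the optimal value with two models. Yet they reported little benefit from adaptivity in their experiments. They left open the performance of MMDPs under statistical uncertainty, approximation methods for the adaptive problem, and error bounds for their heuristic beyond two models.

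These issues lead to one question. When the weights come from data, how much does the DM lose by using a Markov policy that can be computed efficiently? This article answers the question in the worst case, up to logarithmic factors.

### 1.1. Applications to medical decision making

A treatment guideline is a Markov policy: it maps a patient's age and current condition to a recommendation. Registry data on short-term transitions can be used to weight competing disease models. The models may also disagree about outcomes that the registry does not record, such as remaining life expectancy. Our results compare a guideline with an ideal physician who has the same registry and also learns from each patient's history.

### 1.2. Contributions

Table 1 summarizes the results. Each upper bound is attained by a polynomial-time algorithm. Each lower bound holds even for an exact solution of the non-adaptive problem.

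**Table 1.** Worst-case expected loss of Markov policies against the adaptive optimum, up to logarithmic factors, under the assumptions of Section 3.

| Rewards | Amount of data | Loss | Results |
|---|---|---|---|
| Model-dependent | $n\le M^2$ | $n^{-1/2}$ | Theorems 1 and 2 |
| Model-dependent | $n\ge M^2$ | $M^{1/3}n^{-2/3}$ | Theorems 1 and 2 |
| Common | any | $n^{-1}$ | Proposition 1 |

The second row is the main contribution. One episode can move the posterior by order $n^{-1/2}$, so a direct perturbation argument gives only that rate. We show that the first-order benefit of memory can be recovered from a small held-out part of the data. Averaging the models does not achieve this (Proposition 2).

### 1.3. Organization of the paper

Section 2 gives background, and Section 3 defines the data model. Section 4 states the results and the main tools. Section 5 presents the algorithm, and Section 6 concludes. All proofs are in Appendix A.

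## 2. Background and literature review

### 2.1. Multi-model Markov decision processes

There are $M\ge2$ models with a common finite state space $\mathcal S$, common finite action sets, epochs $1,\dots,T$, and initial state $s_1$. Model $m$ has transition probabilities $p^m(s'|s,a)$ and rewards $r^m_t(s,a)\ge0$. Time-varying transitions, initial distributions, and terminal rewards can be represented by adding states and epochs. The DM observes states and actions, but not rewards.

Let $R^m=\sum_t r^m_t(s_t,a_t)$, and let $v^m(\pi)$ be its expectation in model $m$ under policy $\pi$. For a weight vector $b$, the adaptive and non-adaptive values are
$$W_{\rm ad}(b)=\max_{\pi\text{ history-dependent}}\sum_m b_mv^m(\pi),\qquad W_{\rm na}(b)=\max_{\pi\text{ Markov}}\sum_m b_mv^m(\pi).$$
Deterministic policies attain both maxima.

### 2.2. Parameter ambiguity and related work

Su and Petrik (2023) use MMDPs for Bayesian offline reinforcement learning and give a coordinate ascent method that reaches a local maximum. Ghosh et al. (2022) argue that policies learned offline should be adaptive. Kwon et al. (2021) observe that memoryless policies secure a $1/M$ share of the adaptive value. For the adaptive problem, Chen et al. (2024) give a quasi-polynomial algorithm under a separation condition, and Bordais and Raskin (2026) give space-bounded approximation algorithms for parity objectives. We assume no separation between models.

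Two results are closest in their rates. Uehara and Sun (2022) bound the distance to a policy chosen with knowledge of the true model at rate $\sqrt{\log M/n}$ under coverage assumptions. The first bound in Theorem 1 is of this standard kind. Kolter and Ng (2009) control the value of future learning by a bonus of order $1/n$ for independent Dirichlet priors and known rewards. Proposition 1 is a counterpart for arbitrary finite priors. We know of no earlier determination of the rate when both transitions and rewards are ambiguous.

Several ideas in our proofs come from elsewhere. Charging the movement of an averaged gradient to a decrease in averaged value is the Steiner point method of convex body chasing (Bubeck et al. 2020, Sellke 2020). Lemma 1 is a standard posterior contraction bound (cf. Zhang 2006). Lemma 2 is an elementary Bayesian version of bounds on the information in additional observations (Le Cam 1974, Mammen 1986). The trimming step follows the leverage-reducing reweighting of Cohen et al. (2015), and Lemma 4 uses multiplier comparisons of the kind in Ledoux and Talagrand (1991).

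## 3. Data-driven multi-model Markov decision processes

We assume that $R^m\le1$ for every $m$ along every path whose transitions each have positive probability in some model. A pair $(s,a)$ is *ambiguous* if the rows $p^m(\cdot|s,a)$ are not all equal.

**Definition 1 (Data and effective sample size).** The true model $m^*$ is drawn from a known prior $\lambda$. Given $m^*$, the DM receives $N$ independent triples $(s,a,s')$, where $(s,a)$ has a known distribution $\rho$ and $s'\sim p^{m^*}(\cdot|s,a)$. A known constant $C\ge1$ satisfies
$$\mathbb E^\pi_m[\text{number of visits to }(s,a)]\le C\rho(s,a)\tag{1}$$
for every ambiguous pair, model, and policy. The *effective sample size* is $n=N/C$, and we assume $n\ge2$.

Thus, in expectation, the data contain each ambiguous pair at least $n$ times as often as one episode does. The constant $C$ may grow with the horizon and the number of states. Given $n$, our bounds do not.

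**Definition 2 (Loss).** Let $b^N$ be the posterior after $N$ observations. The *loss* of a policy $\hat\pi$ selected from the data is
$$\mathrm{Loss}(\hat\pi)=\mathbb E\Big[W_{\rm ad}(b^N)-\sum_m b^N_mv^m(\hat\pi)\Big].$$
The *value of adaptivity* is $\mathrm{VA}=\mathbb E[W_{\rm ad}(b^N)-W_{\rm na}(b^N)]$. Expectations are over the model, the data, and any randomization.

Every rule that selects Markov policies has loss at least $\mathrm{VA}$. Below, $d$ is the smaller of $M$ and the number of triples $(s,a,s')$ with $(s,a)$ ambiguous, and we exclude the trivial case $d=0$. We put $L=\log(Mn)$. The letter $c$ denotes positive absolute constants that may change between occurrences.

## 4. Analysis of data-driven MMDPs

### 4.1. The value of adaptivity

**Theorem 1.** *Under the assumptions of Section 3, a randomized algorithm returns a deterministic Markov policy with*
$$\mathrm{VA}\le\mathrm{Loss}(\hat\pi)\le c\min\left\{\sqrt{\frac{\log M}{n}},\ \frac{d^{1/3}L^{4/3}}{n^{2/3}}\right\}.$$
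*Its number of real-arithmetic operations and random draws is polynomial in $M$, $T$, $N$, and the numbers of states and actions.*

The same policy therefore approximates both the NP-hard and the PSPACE-hard problem, on average over the data. More computation cannot improve the worst-case rate.

**Theorem 2.** *For all integers $M\ge2$ and $n\ge4$, there is an instance with at most $M$ models, model-dependent rewards, one ambiguous pair, and $C=1$, for which*
$$\mathrm{VA}\ge\frac{c}{(\log M)^{2/3}}\min\{n^{-1/2},\ M^{1/3}n^{-2/3}\}.$$

For two models, the exponent arises as follows. The DM first commits to an estimate of the model. With probability $q$, she then sees a signal of strength $\varepsilon$ and may bet against her own estimate. Remembering the signal earns order $q\varepsilon$. A Markov policy can profit only by distorting the estimate, which earns order $q^2$. Taking $q=\varepsilon$ leaves a gap of order $\varepsilon^2$ over a whole interval of posteriors. The data leave the model unresolved until $nq\varepsilon^2$ is of order one, which gives $\varepsilon^2\asymp n^{-2/3}$.

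The rate is faster when only the transitions are ambiguous.

**Proposition 1.** *If all models have the same rewards, a deterministic Markov policy with loss at most $c\log M/n$ can be computed in randomized polynomial time. For each integer $n\ge2$, some two-model instance with common rewards has $\mathrm{VA}\ge1/(40n)$.*

The *mean value problem* replaces transitions and rewards by their posterior means. It does not attain the rate of Theorem 1.

**Proposition 2.** *For each integer $n\ge2$, there is a two-model instance in which the solution of the mean value problem has loss at least $c/\sqrt n$.*

### 4.2. Reduction to a single reference model

For models $m$ and $j$, define
$$h_{mj}(s,a)=\sum_{s'}\Big(\sqrt{p^m(s'|s,a)}-\sqrt{p^j(s'|s,a)}\Big)^2,\qquad \Delta_{mj}=\sum_{s,a}\rho(s,a)h_{mj}(s,a).$$
The first two lemmas show that a posterior sample is close to the true model and that setting aside a few observations costs little.

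**Lemma 1.** *If $j$ is drawn from $b^N$, then $\mathbb E\sum_m b^N_m\Delta_{mj}\le2\log M/N$.*

**Lemma 2.** *For every $N\ge1$, $\ \mathbb EW_{\rm ad}(b^N)-\mathbb EW_{\rm ad}(b^{N-1})\le2\log M/N$.*

Fix a reference model $j$. For a triple $e=(s,a,s')$, write $p^m(e)=p^m(s'|s,a)$. Let $f_0^m(e)=p^m(e)/p^j(e)-1$ if this number is defined and lies in $[-1/2,1/2]$, and let $f_0^m(e)=0$ otherwise. The *score* $f^m$ is $f_0^m$ minus its mean under $p^j(\cdot|s,a)$. For each pair $(s,a)$,
$$|f^m|\le1,\qquad \sum_{s'}p^jf^m=0,\qquad \sum_{s'}p^j(f^m)^2\le5h_{mj}.\tag{2}$$
The last inequality follows from $(1+\sqrt{3/2})^2<5$. Scores vanish at unambiguous pairs.

**Lemma 3.** *Consider a fixed number of transitions $e_1,e_2,\dots$, where each pair $(s,a)$ is selected from the past by a possibly randomized rule that does not depend on the model.*

1. *If $|f|\le1$ and $f$ has mean zero in each row of $p^j$, then*
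$$\mathbb E_j\Big|\prod_t(1+f(e_t))-1-\sum_tf(e_t)\Big|\le c\,\mathbb E_j\sum_tf(e_t)^2.$$
2. *If the expected sum of $h_{mj}$ over the selected pairs is at most $I$ in both models, then every $[0,1]$-valued function $\Phi$ of the sequence satisfies*
$$\Big|\mathbb E_m\Phi-\mathbb E_j\Big[\Big(1+\sum_tf^m(e_t)\Big)\Phi\Big]\Big|\le cI.$$

### 4.3. Replacing memory by a Gaussian signal

Fix weights $b$, discard coordinates with $b_m=0$, and use the inner product $\langle x,y\rangle=\sum_mb_mx_my_m$ with norm $|\cdot|$. Gradients and covariance operators refer to this inner product. Write $r_t$, $R$, and $f$ for the vectors of rewards, total rewards, and scores. By Lemma 3, the weighted value of $\pi$ is approximately $\mathbb E_j^\pi\langle\mathbf 1+\sum_tf(e_t),R\rangle$.

We analyze this objective for any vector function $\varphi(e)$ with $|\varphi|\le2$ and mean zero in each row of $p^j$. Put $X=\sum_t\varphi(e_t)$. Let $G\sim\mathcal N(0,\Gamma)$ with $\Gamma$ positive definite. Given vectors $\hat\beta_t(s)$, define $F_{T+1}=0$ and
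$$F_t(s,y)=\max_a\Big\{\langle\mathbf 1+y,r_t(s,a)\rangle+\sum_{s'}p^j(s'|s,a)\big[\langle\varphi(s,a,s'),\hat\beta_{t+1}(s')\rangle+F_{t+1}(s',y)\big]\Big\}.\tag{3}$$
For fixed $y$, this is an ordinary dynamic program. Let $\pi_y$ be a deterministic Markov policy attaining its maxima, and set
$$\beta_t(s)=\mathbb E\,\nabla_yF_t(s,G),\qquad \bar F=\mathbb EF_1(s_1,G).$$
Since $\beta_t$ depends only on $\hat\beta_{t+1},\dots,\hat\beta_{T+1}$, backward induction can make $\hat\beta$ close to $\beta$.

**Proposition 3.** *Suppose that $|\hat\beta_t(s)-\beta_t(s)|\le\kappa$ at every $(t,s)$ reachable in model $j$, and that every policy satisfies*
$$\mathbb E_j^\pi\sum_t\langle\varphi(e_t),\Gamma^{-1}\varphi(e_t)\rangle\le U,\qquad \mathbb E_j^\pi\sum_t|\varphi(e_t)|^2\le V.$$
*For $0<\delta\le1/4$, put*
$$\mathcal E=\frac{2\sqrt{UV}}{\delta}+3\exp\Big(-\frac1{64\delta^2}\Big)\sqrt{\operatorname{tr}\Gamma}\,\Big(1+\frac{4U}{\delta^2}\Big)+2\kappa T.$$
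*Then every history-dependent policy $\pi$ and every vector $y$ satisfy*
$$\mathbb E_j^\pi\langle\mathbf 1+X,R\rangle\le\bar F+\mathcal E,\tag{4}$$
$$\mathbb E_j^{\pi_y}\langle\mathbf 1+2y+X,R\rangle\ge2F_1(s_1,y)-\bar F-\mathcal E.\tag{5}$$

Averaging (5) over $y=G$ gives $\bar F-\mathcal E$. In the linearized problem, a Markov policy chosen after seeing the signal $2G$ thus comes within $2\mathcal E$ of every history-dependent policy that does not see it.

## 5. Solution methods

The first bound of Theorem 1 is attained by drawing $j$ from $b^N$ and solving the MDP with transitions $p^j$ and rewards $\sum_mb^N_mr^m_t$. Procedure 1 attains the second. The algorithm runs whichever has the smaller bound.

Let $\theta=(dL/n^2)^{1/3}$, so that the second bound is $c\theta L$. We may assume $\theta L\le1/256$, since otherwise every policy meets it. Then $n\ge4096L^2$ and $\theta n\ge16L$. Hence $k=\lceil\theta N\rceil$ satisfies
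$$16LC\le k\le2\theta N\le N/2.\tag{6}$$

**Procedure 1** (Planning with smoothed gradients).

1. **Split.** Hold out the last $k$ observations. Let $b=b^{N-k}$, draw $j\sim b$, and compute the scores $f$. Put $Q(s,a,s')=\rho(s,a)p^j(s'|s,a)$.
2. **Trim.** Start with $w(e)=1$ for all triples, and maintain
$$\Sigma_w=\frac{\mathrm{Id}}{kMn^2}+\mathbb E_Q[w\,f\otimes f].$$
While some triple has $w(e)\langle f(e),\Sigma_w^{-1}f(e)\rangle>k/(16L)$, halve its weight.
3. **Center.** Let $\varphi$ be $f\,\mathbb 1\{w=1\}$ minus its mean in each row of $p^j$. Put $\Gamma=k\Sigma_w/(1024L)$.
4. **Smooth.** Set $\hat\beta_{T+1}=0$. For $t=T,\dots,1$, let $\hat\beta_t(s)$ be the average of $\nabla_yF_t(s,G)$ over $\lceil|\mathcal S|(nT)^3\rceil$ fresh draws of $G$.
5. **Select.** Let $Y$ be the sum of $f(e)$ over the held-out observations. Return $\pi_{Y/2}$.

The gradient in Step 4 exists almost surely. It is the expected vector of remaining rewards under $\pi_G$ in model $j$, so it is computed together with (3). Step 2 halves each weight $O(L)$ times because $\langle f,\Sigma_w^{-1}f\rangle\le kMn^2$. The procedure therefore runs in polynomial time.

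The last lemma shows that the held-out data can take the place of the Gaussian signal. Write $\Delta=\sum_mb_m\Delta_{mj}$.

**Lemma 4.** *Fix $b$ and $j$, and let the held-out observations be drawn independently from $Q$. Every convex $1$-Lipschitz function $\Psi$ satisfies*
$$\mathbb E\Psi(Y/2)\ge\mathbb E\Psi(G)-c(1+k\Delta)/n.$$

## 6. Conclusions

With posterior weights and covering data, an efficiently computed Markov policy is close to the adaptive optimum. For a fixed number of models, the worst-case expected difference is $n^{-2/3}$ up to logarithms, and it is $1/n$ when rewards are common.

The guarantees are averages over a correctly specified prior. They do not apply to weights fixed by expert judgment, and they require independent transitions satisfying (1). The instances in Theorem 2 have horizons that grow with $n$ and $M$, so a fixed instance may converge faster. We have not tested Procedure 1 numerically. Extensions to misspecified models and to data consisting of whole trajectories remain open.

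## Appendix A: Proofs

Besides the inequalities of Doob and Bernstein, we use these standard facts.

- **Davis's inequality.** Martingale differences $\xi_t$ satisfy $\mathbb E|\sum_t\xi_t|\le c\,\mathbb E(\sum_t\xi_t^2)^{1/2}$.
- **Gaussian concentration.** A $\delta$-Lipschitz function of a standard Gaussian vector exceeds its mean by $z\ge0$ with probability at most $\exp(-z^2/(2\delta^2))$.
- **Gebelein's inequality.** If $\gamma,\gamma'$ are jointly Gaussian with correlation $\varrho$ and $\mathbb E\psi(\gamma)=0$, then $\mathbb E(\mathbb E[\psi(\gamma)|\gamma'])^2\le\varrho^2\,\mathbb E\psi(\gamma)^2$.
- **Matrix Chernoff bound** (Tropp 2012). Consider $k$ independent positive semidefinite matrices of order at most $M$, each with mean $\mathrm{Id}$ and norm at most $B$. Their sum has an eigenvalue below $k/2$ with probability at most $M\exp(-k/(8B))$.

**Proof of Lemma 1.** Let $P_m$ be the law of the data in model $m$, and let $\bar P=\sum_m\lambda_mP_m$. Draw $m$ and $j$ independently from the posterior. Since $\bar P\ge\sqrt{\lambda_mP_m\lambda_jP_j}$,
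$$\Pr(m,j)=\sum_{\rm data}\frac{\lambda_mP_m\lambda_jP_j}{\bar P}\le\sqrt{\lambda_m\lambda_j}\sum_{\rm data}\sqrt{P_mP_j}=\sqrt{\lambda_m\lambda_j}\,(1-\Delta_{mj}/2)^N.$$
Hence $\mathbb E\exp(N\Delta_{mj}/2)\le(\sum_m\sqrt{\lambda_m})^2\le M$. Apply Jensen's inequality. □

**Proof of Lemma 2.** Let $b=b^N$, and let $b^{-i}$ be the posterior without observation $e_i$. Let $\alpha\in[0,1]^M$ be the value vector of a policy optimal for $b$. Then $W_{\rm ad}(b)-W_{\rm ad}(b^{-i})\le\sum_m\alpha_m(b_m-b^{-i}_m)$. The coordinates of $\sum_i(b-b^{-i})$ sum to zero, so
$$N\big(\mathbb EW_{\rm ad}(b^N)-\mathbb EW_{\rm ad}(b^{N-1})\big)\le\mathbb E\sum_m\Big(\sum_i(b_m^{-i}-b_m)\Big)_+.\tag{7}$$

Write $b_m^{-i}-b_m=b_m\log(b_m^{-i}/b_m)+z_{im}$, where the logarithmic term is zero if $b_m=0$. Then $z_{im}\ge0$ and $\sum_mz_{im}=\mathrm{KL}(b\|b^{-i})$. The observations are independent given $m^*$, so the mutual informations satisfy
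$$\mathbb E\sum_{i,m}z_{im}=\sum_iI(m^*;e_i\mid e_{-i})\le\sum_iI(m^*;e_i\mid e_{<i})\le\log M.$$

Put $q_i=\sum_lb_l^{-i}p^l(e_i)$, so that $b^{-i}_m/b_m=q_i/p^m(e_i)$ when $b_m>0$. Nonnegativity of $\mathrm{KL}(b\|b^{-i})$ gives $\log q_i\le\sum_lb_l\log p^l(e_i)$. With $P_l$ the likelihood of all the data,
$$\sum_i\log\frac{b_m^{-i}}{b_m}\le\sum_lb_l\log\frac{P_l}{P_m}\le\log\frac{\sum_lP_l}{P_m}.$$
The last expression is nonnegative. By Jensen's inequality, its expectation under model $m$ is at most $\log M$. Thus (7) is at most $2\log M$. □

**Proof of Lemma 3.** For part 1, write $f_t=f(e_t)$, $\ell_t=\prod_{i\le t}(1+f_i)$, and $v=\mathbb E_j\sum_tf_t^2$. Let $\tau$ be the first time that $\ell_t>2$, so that $\ell_\tau\le4$. Doob's inequality gives $\mathbb E_j\max_t(\ell_{t\wedge\tau}-1)^2\le16v$. In particular, $\Pr_j(\tau<\infty)\le16v$.

Up to time $\tau$, the remainder in part 1 equals $\sum_{t\le\tau}(\ell_{t-1}-1)f_t$. By Davis's inequality and Cauchy–Schwarz, its expected absolute value is at most $cv$. After $\tau$, the expected absolute change in $\ell$ is at most $8\Pr_j(\tau<\infty)$, and that in $\sum_tf_t$ is at most $\sqrt{v\Pr_j(\tau<\infty)}$. Both are at most $cv$.

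For part 2, fix a row. Wherever $|p^m-p^j|>p^j/2$, we have $|p^m-p^j|\le10(\sqrt{p^m}-\sqrt{p^j})^2$. These entries contribute at most $10h_{mj}$ in total, which also bounds the absolute mean of $f_0^m$. Therefore the probability kernel $\tilde p=p^j(1+f^m)$ satisfies $\sum_{s'}|p^m-\tilde p|\le20h_{mj}$. Couple the processes under $p^m$ and $\tilde p$ until they first differ. They differ with probability at most $10I$. Finally, $\mathbb E_{\tilde p}\Phi=\mathbb E_j[\Phi\prod_t(1+f^m(e_t))]$, so part 1 and (2) finish the proof. □

**Proof of Proposition 3.** All paths are generated by model $j$. The vector $G$ is independent of the path, and $\mathbb E_G$ integrates over $G$ alone. Write $\hat G=\Gamma^{-1}G$ and $\varphi_t=\varphi(e_t)$.

*Step 1: Gradients and Bellman gaps.* The function $F_t(s,\cdot)$ is a maximum of finitely many affine functions. Their gradients are the expected remaining reward vectors of Markov policies. At reachable states, $F_t(s,\cdot)$ is therefore $1$-Lipschitz, and
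$$B_t:=\sum_{i<t}r_i(s_i,a_i)+\beta_t(s_t)$$
has all coordinates in $[0,1]$. Also $B_{T+1}=R$.

Let $g_t(y)\ge0$ be $F_t(s_t,y)$ minus the expression in braces in (3) at action $a_t$. Put $\bar g_t=\mathbb E_Gg_t(G)$. Gaussian integration by parts gives
$$A_t:=\mathbb E[B_{t+1}-B_t\mid\text{history through }a_t]=-\mathbb E_G\nabla g_t(G)=-\mathbb E_G[g_t(G)\hat G].\tag{8}$$

For any policy $\pi$, let
$$J(\pi,y)=\mathbb E^\pi\Big[\langle\mathbf 1+y,R\rangle+\sum_t\langle\varphi_t,\hat\beta_{t+1}(s_{t+1})\rangle\Big].$$
Telescoping (3) gives $J(\pi,y)=F_1(s_1,y)-\mathbb E^\pi\sum_tg_t(y)$. Since $J$ is affine in $y$,
$$\mathcal R(\pi):=\mathbb E^\pi\sum_t\bar g_t=\bar F-J(\pi,0).$$
We will show that
$$\Big|\mathbb E^\pi\langle X,R\rangle-\mathbb E^\pi\sum_t\langle\varphi_t,\hat\beta_{t+1}(s_{t+1})\rangle\Big|\le\mathcal R(\pi)+\mathcal E.\tag{9}$$

*Step 2: Cutting the path into segments.* A segment that starts at epoch $i$ has $x_i=0$, and the first starts at epoch 1. Let $\Omega_t(G)$ be the maximum of $|\langle x_i,\hat G\rangle|$ over epochs $i\le t$ of the current segment. After transition $t$, put $x_t^+=x_t+\varphi_t$. If
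$$\mathbb E_G\max\{\Omega_t(G),|\langle x_t^+,\hat G\rangle|\}^2>\delta^2,$$
make a *cut* at $t$ and start a new segment at $t+1$. Otherwise set $x_{t+1}=x_t^+$. Thus $\mathbb E_G\Omega_t^2\le\delta^2$ on every path.

The segment boundaries are stopping times that do not depend on the value of $G$. For fixed $G$, apply Doob's $L^2$ inequality within each segment, and then integrate over $G$. The number $\nu$ of cuts satisfies
$$\delta^2\,\mathbb E^\pi\nu\le4\,\mathbb E^\pi\sum_t\mathbb E_G\langle\varphi_t,\hat G\rangle^2\le4U.\tag{10}$$

Because $\varphi_t$ has conditional mean zero,
$$\mathbb E^\pi\langle x_t^+,B_{t+1}\rangle=\mathbb E^\pi\big[\langle x_t,B_t\rangle+\langle x_t,A_t\rangle+\langle\varphi_t,\beta_{t+1}(s_{t+1})\rangle\big].$$
Summing and using $X=x_{T+1}+\sum_{\text{cuts }t}x_t^+$ yields
$$\mathbb E^\pi\langle X,R\rangle-\mathbb E^\pi\sum_t\langle\varphi_t,\beta_{t+1}(s_{t+1})\rangle=\mathbb E^\pi\sum_t\langle x_t,A_t\rangle+\mathbb E^\pi\sum_{\text{cuts }t}\langle x_t^+,R-B_{t+1}\rangle.\tag{11}$$
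Orthogonality of martingale increments gives $\mathbb E^\pi\sum_{\text{cuts}}|x_t^+|^2\le V$. Since $|R-B_{t+1}|\le1$, the last term of (11) has absolute value at most $\sqrt{V\,\mathbb E^\pi\nu}\le2\sqrt{UV}/\delta$.

*Step 3: Charging the remaining term to the gaps.* Put $\omega_t=(\Omega_t-1/2)_+$ and $\eta=\exp(-1/(64\delta^2))$. As a function of the standard Gaussian vector $\Gamma^{-1/2}G$, the variable $\Omega_t$ has mean and Lipschitz constant at most $\delta\le1/4$. Gaussian concentration gives $\Pr_G(\omega_t>z)\le\eta^2\exp(-z^2/(2\delta^2))$. Hence, on every path,
$$(\mathbb E_G\omega_t^2)^{1/2}\le\eta/2\le1/2.$$
By (8) and $g_t\ge0$,
$$|\langle x_t,A_t\rangle|\le\tfrac12\bar g_t+\mathbb E_G[\omega_tg_t]\le\bar g_t+\mathbb E_G[\omega_t(g_t-\bar g_t)].\tag{12}$$

Fix a value $y$ of $G$, and let $D_t(s)=F_t(s,y)-\mathbb E_GF_t(s,G)$. At reachable states, $|D_t(s)|\le|y|+\mathbb E|G|$. Moreover,
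$$g_t(y)-\bar g_t=D_t(s_t)-\langle y,r_t(s_t,a_t)\rangle-\sum_{s'}p^j(s'|s_t,a_t)D_{t+1}(s').$$
By optional stopping, the sum of these differences from any epoch to the end of its segment has conditional expectation at most $3|y|+2\mathbb E|G|$.

Within a segment, $\omega_t(y)$ starts at zero, is nondecreasing, and is determined by the history through $s_t$. Write it as the sum of its increments and apply the preceding bound to each increment. This gives
$$\mathbb E^\pi\sum_t\omega_t(y)(g_t(y)-\bar g_t)\le(3|y|+2\mathbb E|G|)\ \mathbb E^\pi\sum_{\text{segments}}\omega_{\text{last epoch}}(y).$$
Integrate over $y=G$, using Cauchy–Schwarz for each fixed path. The result is at most $3\eta\sqrt{\operatorname{tr}\Gamma}\,(1+\mathbb E^\pi\nu)$.

Replacing $\beta$ by $\hat\beta$ in (11) changes its left side by at most $2\kappa T$. Together with (10)–(12), this proves (9).

*Step 4: Conclusion.* By (9),
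$$\mathbb E^\pi\langle\mathbf 1+X,R\rangle\le J(\pi,0)+\mathcal R(\pi)+\mathcal E=\bar F+\mathcal E,$$
$$\mathbb E^\pi\langle\mathbf 1+2y+X,R\rangle\ge J(\pi,2y)-\mathcal R(\pi)-\mathcal E=2J(\pi,y)-\bar F-\mathcal E.$$
The first line is (4). Taking $\pi=\pi_y$ in the second gives (5). □

**Proof of Lemma 4.** Write $f_i$ and $w_i$ for the score and weight of held-out observation $i$. Let $\gamma_1,\dots,\gamma_k$ be independent standard normal variables. Let $\bar\gamma_i$ be $\gamma_i$ clipped to $[-u,u]$, where $u=\sqrt{8L}$. Put
$$\xi_i=\tfrac12+\frac{\sqrt{w_i}\,\bar\gamma_i}{2u}\in[0,1].$$
Given the observation, $\xi_i$ has mean $1/2$. Since $\mathbb Ef_i=0$, every convex function $\Psi_0$ satisfies
$$\mathbb E\Psi_0(\xi_if_i)\le\tfrac12\mathbb E\Psi_0(f_i)+\tfrac12\Psi_0(0)\le\mathbb E\Psi_0(f_i).$$
Replacing the independent summands one at a time gives
$$\mathbb E\Psi(Y/2)\ge\mathbb E\Psi\Big(\frac Y4+\frac{Z-Z'}{4u}\Big),\tag{13}$$
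where $Z=\sum_i\sqrt{w_i}\,\gamma_if_i$ and $Z'=\sum_i\sqrt{w_i}\,(\gamma_i-\bar\gamma_i)f_i$.

We first remove $Z'$. Fix the observations. The linear map $\gamma\mapsto Z$ has rank at most $d$ and squared operator norm at most $\sum_i|f_i|^2$. Conditioning on $Z$ is the same as conditioning on $P\gamma$, where $P$ is the orthogonal projection onto the row space of this map. The conditional law of $\gamma_i$ then depends only on $(P\gamma)_i$, whose squared correlation with $\gamma_i$ is $P_{ii}$. Gebelein's inequality gives
$$\sum_i\mathbb E\big(\mathbb E[\gamma_i-\bar\gamma_i\mid Z]\big)^2\le\operatorname{tr}(P)\cdot2\exp(-u^2/2)\le2d/(Mn)^4.$$
By Jensen's inequality, we may replace $Z'$ in (13) by its conditional mean given $Z$ and the observations. Since $\mathbb E\sum_i|f_i|^2\le5k\Delta$, deleting that mean costs at most $\sqrt{10dk\Delta}/(Mn)^2\le c(1+k\Delta)/n$.

Next add to $Z$ an independent Gaussian vector with covariance $\mathrm{Id}/(Mn^2)$, at a cost of at most $1/n$. Given the observations, the resulting vector $\tilde Z$ is centered Gaussian with covariance
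$$\hat\Sigma=\sum_{i=1}^k\Big(\frac{\mathrm{Id}}{kMn^2}+w_if_i\otimes f_i\Big).$$
After conjugation by $\Sigma_w^{-1/2}$, each summand has mean $\mathrm{Id}$ and norm at most $1+k/(16L)\le k/(8L)$. By the matrix Chernoff bound, the event $E=\{\hat\Sigma\succeq k\Sigma_w/2\}$ has probability at least $1-1/n\ge1/2$.

We can therefore realize $\tilde Z$ as $\mathbb 1_EG'+G''$. Here $G'\sim\mathcal N(0,k\Sigma_w/2)$ is independent of the observations, and $G''$ has mean zero given $G'$ and the observations. Conditioning on $G'$ gives
$$\mathbb E\Psi\Big(\frac Y4+\frac{\tilde Z}{4u}\Big)\ge\mathbb E\Psi\Big(\frac{\Pr(E)\,G'}{4u}\Big)\ge\mathbb E\Psi\Big(\frac{G'}{8u}\Big).$$
The last step holds because $z\mapsto\mathbb E\Psi(zG')$ is convex and even. The covariance of $G'/(8u)$ is $\Gamma$. □

**Proof of Theorem 1.** For the first bound, let $b=b^N$ and $j\sim b$. By (1), (2), and Lemma 3, every policy satisfies
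$$|v^m(\pi)-\mathbb E_j^\pi R^m|\le\sqrt{5C\Delta_{mj}}+cC\Delta_{mj}.$$
The first method of Section 5 maximizes $\sum_mb_m\mathbb E_j^\pi R^m$ over all policies. Its loss is therefore at most $c\,\mathbb E[\sqrt{C\Delta}+C\Delta]$. Lemma 1 and the fact that every loss is at most one give the first bound.

For the second bound, consider Procedure 1 and condition on the first $N-k$ observations and on $j$. By Chebyshev's inequality and a union bound, Step 4 achieves $\kappa=1/(nT)$ except with probability $1/n$. It does not use the held-out observations. Condition also on a successful outcome of that step.

*Trimming error.* The operator $\Sigma_w$ only decreases during Step 2. Every triple whose weight was halved therefore ends with $w\langle f,\Sigma_w^{-1}f\rangle>k/(32L)$. The scores span a space of dimension at most $d$, so
$$\mathbb E_Q[w\langle f,\Sigma_w^{-1}f\rangle]\le d,\qquad Q(w<1)\le32Ld/k.$$
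By (1), (2), and Cauchy–Schwarz, every policy satisfies
$$\mathbb E_j^\pi\sum_t|f(e_t)-\varphi(e_t)|\le2C\sqrt{Q(w<1)\,\mathbb E_Q|f|^2}\le cC\sqrt{Ld\Delta/k}.\tag{14}$$

*Parameters of Proposition 3.* Centering does not increase second moments. We may thus take $V=5C\Delta$ and $U=1024LCd/k$, and (6) gives $U\le64d$. Also $\operatorname{tr}\Gamma\le1+5k\Delta$. Choose $\delta^{-2}=128L$, so that $\exp(-1/(64\delta^2))=(Mn)^{-2}$. Then $\mathcal E$, the bound (14), and the error in Lemma 4 are each at most $c\zeta$, where
$$\zeta=CL\sqrt{d\Delta/k}+k\Delta+1/n.$$

*Comparison of values.* Lemma 3, (14), and (4), together with $C\le k$, give
$$W_{\rm ad}(b)\le\bar F+c\zeta.\tag{15}$$
Under our conditioning, the true model has distribution $b$. Apply Lemma 3 to the sequence consisting of the $k$ held-out observations followed by one episode of $\hat\pi=\pi_{Y/2}$, with $I=(k+C)\Delta_{mj}$. Then use (14), (5), and Lemma 4 in turn:
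$$\begin{aligned}\sum_mb_m\mathbb E_m[v^m(\hat\pi)]&\ge\mathbb E_j\langle\mathbf 1+Y+X,R\rangle-c\zeta\\&\ge2\,\mathbb E_jF_1(s_1,Y/2)-\bar F-c\zeta\\&\ge\bar F-c\zeta.\end{aligned}\tag{16}$$

Combine (15) and (16) and remove the conditioning. Lemma 1 and (6) give $\mathbb E\Delta\le4L/N$, so
$$\mathbb EW_{\rm ad}(b^{N-k})-\mathbb Ev^{m^*}(\hat\pi)\le c\Big(\frac{L^{3/2}\sqrt d}{n\sqrt\theta}+\theta L+\frac1n\Big)\le c\theta L.$$
Lemma 2 gives $\mathbb EW_{\rm ad}(b^N)-\mathbb EW_{\rm ad}(b^{N-k})\le4kL/N\le8\theta L$. Since $\mathbb Ev^{m^*}(\hat\pi)=\mathbb E\sum_mb_m^Nv^m(\hat\pi)$, the loss is at most $c\theta L$. □

**Proof of Theorem 2.** Let $K\ge2$ be the largest power of two not exceeding $\min\{M,\sqrt n\}$, and put $D=K-1$. Use $K$ models with a uniform prior. In this proof, $\langle x,y\rangle=K^{-1}\sum_mx_my_m$. Let $\chi_1,\dots,\chi_D\in\{-1,1\}^K$ be the nonconstant rows of a Sylvester–Hadamard matrix. They are orthonormal and orthogonal to $\mathbf 1$. For a small absolute constant $c_0$, put
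$$\varepsilon=\Big(\frac{c_0}{nD\log K}\Big)^{1/3},\qquad q=D\varepsilon.$$
Since $n\ge D^2$, we have $q\le(c_0/\log2)^{1/3}\le1/2$. Let $z^1,\dots,z^{T_0}$ be a finite net in $[0,2]^K$ of radius $\min\{1/4,\sqrt{q\varepsilon}/2\}$.

*The instance.* The horizon is $T_0+3$. The DM starts in a waiting state, where she may wait or stop. We first give unnormalized rewards.

1. Stopping at epoch $t\le T_0$ selects $z=z^t$, pays $z_m-|z|^2/2$ in model $m$, and leads to a test state with one action.
2. In model $m$, the test leads to state $(i,\sigma)$ with probability $\frac q{2D}(1+\sigma\varepsilon\chi_i(m))$, for $1\le i\le D$ and $\sigma=\pm1$. With probability $1-q$, it leads to a null state that pays zero and ends the process.
3. State $(i,\sigma)$ leads to state $i$. There the DM chooses $a=\pm1$, receives $a(\chi_i(m)-\langle z,\chi_i\rangle)$, and the process ends.

The epoch of the last decision determines $z$, so these are valid time-dependent rewards. To normalize, add 2 to the reward in item 1, add 3 to the reward in item 3 and to the null reward, and divide by 10. Stopping after $T_0$, or never, earns nothing. Total rewards now lie in $[0,1]$. Only the test is ambiguous, so we let $\rho$ be concentrated on it and take $C=1$.

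*The posterior.* Up to a term common to all models, each observation adds zero or $\log(1+\sigma\varepsilon\chi_i(m))$ to the log-likelihood of $m$. Under any true model, this increment has absolute value at most $2\varepsilon$, second moment at most $4q\varepsilon^2$, and mean at most $2q\varepsilon^2$ in absolute value.

We have $nq\varepsilon^2=c_0/\log K$ and $\varepsilon\log K\le c\,c_0^{1/3}$. For small $c_0$, Bernstein's inequality and a union bound show that all $K$ sums lie in $[-1/10,1/10]$ with probability at least $1/2$. On this event, $x=Kb^N$ has all coordinates in $[3/4,5/4]$.

*The gap.* Work on that event, and omit the normalization and the constant $|x|^2/2$. Selecting $z$ then has posterior expected reward $-|x-z|^2/2$.

A Markov policy's last action depends only on $i$ and $z$. The index $i$ has probability $q/D$ in every model. By Bessel's inequality, the value of a Markov policy that selects $z$ is at most
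$$\sum_{i=1}^D\Big(\frac qD|\langle x-z,\chi_i\rangle|-\frac12\langle x-z,\chi_i\rangle^2\Big)\le\frac{q^2}{2D}=\frac{q\varepsilon}2.$$
A policy that selects no $z$ does no better, since normalized rewards are nonnegative.

An adaptive policy can select the net point closest to $x$ and choose $a=\sigma$. We have $\sum_i\langle x,\chi_i\rangle\langle z,\chi_i\rangle=\langle x-\mathbf 1,z\rangle\le1/8$, so its value is
$$\frac{q\varepsilon}D\sum_{i=1}^D\big(1-\langle x,\chi_i\rangle\langle z,\chi_i\rangle\big)-\frac{|x-z|^2}2\ge\frac{3q\varepsilon}4.$$
Restoring the normalization gives
$$\mathrm{VA}\ge\frac{q\varepsilon}{80}\ge\frac{cD^{1/3}}{(n\log K)^{2/3}}.$$
Finally, $D\ge\min\{M,\sqrt n\}/4$ and $K\le M$. □

**Proof of Proposition 1.** Let $b=b^N$, draw $j\sim b$, and put $\bar f=\sum_mb_mf^m$. Write $R$ for the common total reward. By part 2 of Lemma 3, the weighted value of every policy is within $cC\Delta$ of $\mathbb E_j^\pi[(1+\sum_t\bar f(e_t))R]$. By part 1 and $\bar f^2\le\sum_mb_m(f^m)^2$, this is within $cC\Delta$ of the policy's value in the MDP with transitions $p^j(1+\bar f)$. An optimal Markov policy for that MDP therefore has loss at most $cC\,\mathbb E\Delta\le c\log M/n$.

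For the lower bound, take two equally likely models and $q=1/(10n)$. With probability $q$, the initial state leads to a state naming the true model. Otherwise it leads to a sink. Both naming states lead to one guessing state, from which a correct guess leads to a reward of one and an incorrect guess to the sink.

Give each guessing pair sampling probability $q/3$, and give the initial pair the rest. Then (1) holds with $C=3$. With $N=3n$, the probability that some observation reveals the model is at most $5nq=1/2$. Otherwise the posterior is uniform, the adaptive value is $q$, and the Markov value is $q/2$. Hence $\mathrm{VA}\ge q/4$. □

**Proof of Proposition 2.** Take equally likely models $m=\pm1$ and $\varepsilon=(8n)^{-1/2}$. A safe action pays $1/2+\varepsilon/4$. A risky action leads to state $\sigma=\pm1$ with probability $(1+\sigma m\varepsilon)/2$, where the reward is $\mathbb 1\{\sigma=m\}$. All $n$ observations come from the risky action, and $C=1$.

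The risky action is worth $(1+\varepsilon)/2$ in both models. With $x=b^N_{+1}-b^N_{-1}$, the mean value problem assigns it the value $(1+\varepsilon x^2)/2$. It therefore selects the safe action whenever $x^2<1/2$. By Pinsker's inequality, $\mathbb Ex^2\le2I(m^*;\text{data})\le2n\varepsilon^2=1/4$. The safe action is thus selected with probability at least $1/2$, and the loss is at least $\varepsilon/8$. □
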